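# Query Complexity of Stable Semilinear PDEs with Smooth Solutions: A Sharp Threshold for the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batlle, Chen, Hosseini, Owhadi and Stuart showed that minimum-norm kernel collocation converges at dimension-benign rates when a nonlinear PDE is stable and its solution is smooth. We ask whether these hypotheses also bound the cost of solving the PDE, measured in adaptive evaluations of its data. We consider semilinear elliptic equations on the $d$-dimensional torus whose coefficients, stability constant and solution norm in a Gaussian RKHS are at most polynomial in $d$. Let $\rho$ be the Lipschitz constant of the nonlinearity relative to the linear part. For every $\rho$, polynomially many random collocation points make the exact minimizer accurate. For $\rho\le1$, a kernel iteration attains the Monte Carlo rate at polynomial cost. For each fixed $\rho>1$, every randomized algorithm needs exponentially many evaluations in the worst case to reach a relative $L^2$ error below $0.99$. The hard equations are globally well-posed, their inverses have dimension-independent Lipschitz constants, and their solutions are trigonometric polynomials of degree one. Their linear part is indefinite, of Helmholtz type.

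## 1. Introduction

The kernel/Gaussian process (GP) method of [7] approximates the solution of a nonlinear PDE by the element of least norm in a reproducing kernel Hilbert space (RKHS) that satisfies the equation at finitely many points. Convergence rates were derived in [4] from two hypotheses: the solution lies in a sufficiently smooth RKHS, and the differential operator and its inverse are Lipschitz between Sobolev spaces. With enough smoothness these rates are at least as fast as Monte Carlo in every dimension. In this sense [4] concludes that regularity removes the curse of dimensionality.

The rates concern the global minimizer of a nonconvex problem, and [4, Sec. 5] leaves its computation as a separate question. The goal of this article is to determine how far the rates can be turned into bounds on cost. The nonlinear examples for which [4] verifies its hypotheses satisfy a smallness condition: the Lipschitz constant of the nonlinearity times the norm of the inverse of the linear part is less than one. For the error estimate this is only a convenient sufficient condition. For the worst-case cost, we show that a relative Lipschitz constant of one is the exact boundary.

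### 1.1. Our Contributions

We consider periodic equations

$$
\mathcal P(u):=\mathcal Lu+\tau(\mathbf x,u,\nabla u)=f\quad\text{on }\mathbb T^d,\qquad \mathcal Lu=-A:\nabla^2u+\mathbf b\cdot\nabla u+au. \tag{1.1}
$$

Assumption 2.1 describes them by four numbers: a bound $\Lambda$ on the coefficients, a Lipschitz constant $\kappa$ of $\mathcal P^{-1}:L^2\to H^2$, a bound $R$ on the RKHS norm of the solution, and a Lipschitz constant $\rho$ of the nonlinearity relative to $\mathcal L$. A query returns the data of (1.1), with all derivatives, at one point. Our results are as follows.

1. **Few collocation points suffice for every $\rho$.** With $M$ random points, the exact minimizer has expected $H^2$ error at most $34\kappa\Lambda RM^{-1/4}$ (Theorem 3.1).

2. **The cost is polynomial for $\rho\le1$.** A kernel iteration with $M$ queries has root-mean-square $H^2$ error at most $10\kappa\Lambda RM^{-1/2}$ (Theorem 3.2). This covers all linear equations in the class, including indefinite ones.

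3. **The cost is exponential for every $\rho>1$.** This is our main result (Theorem 4.1). For large $d$ we construct random equations with $\kappa$ independent of $d$, $\Lambda$ polynomial in $d$, and $R=3\sqrt d$. Any algorithm making at most $e^{c(\rho)d}$ queries has relative $L^2$ error at least $0.99$, except with exponentially small probability. Returning zero gives relative error one.

4. **The minimizer can be accurate and inaccessible.** On these equations, with a suitable polynomial number of random points, even finding a feasible function of polynomial norm takes exponentially many queries. With high probability, the linearize-then-optimize iteration of [4], started at zero, stops after one step at a wrong function with zero collocation residual (Corollary 4.4).

The theorems of [4] remain valid for our equations. What we rule out is an extension of them, under stability and regularity alone, to an efficient solver based on evaluating the equation.

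### 1.2. Relevant Literature

#### 1.2.1. Kernel solvers

The convergence results in [4, 7], and the recent extension to nonunique solutions and greedy points in [2], concern exact minimizers. Our two upper bounds use standard tools. Theorem 3.1 applies Maurer's contraction inequality [13]. Theorem 3.2 follows the perceptron-style analysis of [11], and the condition $\rho<1$ is an instance of Campanato's nearness of operators [6].

#### 1.2.2. The curse of dimensionality

Classical lower bounds for smooth functions, such as [14], hold because few samples cannot determine a member of the class. Theorem 3.1 excludes that mechanism here. Other hardness results are conditional, as for computations with neural networks [8], or concern particular algorithms, as for MCMC in nonlinear regression [3]. On the positive side, nonlinear Monte Carlo methods solve classes of semilinear heat equations at polynomial cost [10, 16].

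The closest precedents are in reinforcement learning, where linear optimal value functions can be hard to find, either in queries [15] or in computation [12]. Those results concern discrete decision processes, whose Bellman equations are naturally stable in the maximum norm. We require global $L^2$ stability, which is what makes random collocation accurate. To our knowledge, no exponential lower bound was known for PDEs that combine this stability with solutions of polynomial RKHS norm.

#### 1.2.3. Sources of the construction

We hide information in the correlated Gaussian vectors of the Forrelation problem of Aaronson and Ambainis [1]. Lemma B.1 is a weak form of their Gaussian lower bound, with a short proof included. The identity that transfers these correlations to the Laplacian is the fractional Talbot effect [5]. The principle that a well-conditioned linear system can encode a classically hard computation is due to [9]. The new steps are a realization by a scalar elliptic operator and a stable nonlinear feedback that makes the solution simple while keeping it hidden.

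### 1.3. Outline of the Article

Section 2 fixes the setting. Section 3 proves the upper bounds and Section 4 the lower bound. Section 5 discusses limitations. Two auxiliary results are proved in Appendices A and B.

## 2. Kernel Methods for Periodic Semilinear PDEs

### 2.1. The Class of Equations

Give $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ its uniform probability measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|u\|_{H^2}:=\|(1-\Delta)u\|$. For operators, $\|\cdot\|$ is the operator norm. The letter $C$ denotes absolute constants that may change from line to line.

Let $\mathcal U$ be the RKHS of

$$
K(\mathbf x,\mathbf x')=\exp\Big(\frac1d\sum_{i=1}^d\big(\cos(x_i-x_i')-1\big)\Big).
$$

This is the Gaussian kernel of lengthscale $\sqrt d$ restricted to the torus in $\mathbb R^{2d}$. We have $K(\mathbf x,\mathbf x')=\mathbb E\,e^{\mathrm i\mathbf k\cdot(\mathbf x-\mathbf x')}$, where $\mathbf k$ is the position of a simple random walk on $\mathbb Z^d$ after a Poisson(1) number of steps. Therefore

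$$
\|u\|_{\mathcal U}^2=\sum_{\mathbf j\in\mathbb Z^d}\frac{|\hat u(\mathbf j)|^2}{\mathbb P(\mathbf k=\mathbf j)}.
$$

In particular, $\mathcal U$ contains all trigonometric polynomials and embeds in every Sobolev space. Each unit vector has probability at least $1/(2ed)$, so

$$
\|u\|_{\mathcal U}\le3\sqrt d\,\|u\|\qquad\text{whenever }-\Delta u=u. \tag{2.1}
$$

Let $\mathcal Ju=(u,\nabla u,\nabla^2u)$, with scalar components $\mathcal J_\nu u$. The second and fourth moments of the Poisson variable are $2$ and $15$. Hence

$$
\sum_\nu\|\delta_{\mathbf x}\circ\mathcal J_\nu\|_{\mathcal U^*}^2=\mathbb E(1+|\mathbf k|^2+|\mathbf k|^4)\le25,\qquad|\mathcal Ju(\mathbf x)|\le5\|u\|_{\mathcal U}. \tag{2.2}
$$

The data $A(\mathbf x),\mathbf b(\mathbf x),a(\mathbf x),f(\mathbf x),\tau(\mathbf x,u,\mathbf p)$ of (1.1) are always smooth, and $A$ is positive definite. Put $\mathcal N(u)=\tau(\cdot,u,\nabla u)$.

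**Assumption 2.1.** The class $\mathfrak C_d(\rho,\kappa,\Lambda,R)$ consists of the equations (1.1) that satisfy the following conditions.

- **(A1)** *(Size)* $|(A,\mathbf b,a)|\le\Lambda$ and $|\nabla_{(u,\mathbf p)}\tau|\le\Lambda$ everywhere.
- **(A2)** *(Stability)* $\mathcal P:H^2\to L^2$ is bijective, and $\|u-u'\|_{H^2}\le\kappa\|\mathcal P(u)-\mathcal P(u')\|$ for all $u,u'\in H^2$.
- **(A3)** *(Regularity)* The solution $u^\star=\mathcal P^{-1}(f)$ satisfies $\|u^\star\|_{\mathcal U}\le R$.
- **(A4)** *(Relative Lipschitz bound)* $\|\mathcal N(u)-\mathcal N(u')\|\le\rho\|\mathcal L(u-u')\|$ for all $u,u'\in H^2$.

By (A1), $\mathcal P:H^2\to L^2$ is $2\Lambda$-Lipschitz. Since the data are smooth, $\mathcal P:H^{\gamma+2}\to H^\gamma$ is also Lipschitz on bounded sets for every integer $\gamma>d/2$. These equations therefore satisfy the periodic version of the hypotheses of [4, Sec. 3.2], with arbitrarily large convergence order $\gamma$.

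### 2.2. Numerical Strategies and Their Cost

For distinct points $\mathbf x_1,\dots,\mathbf x_M$, the estimator $u^\dagger$ of [4, 7] is any solution of

$$
\min_{u\in\mathcal U}\|u\|_{\mathcal U}\quad\text{s.t.}\quad\mathcal P(u)(\mathbf x_i)=f(\mathbf x_i),\quad i=1,\dots,M. \tag{2.3}
$$

It exists because the feasible set is weakly closed and contains $u^\star$. The linearize-then-optimize iteration [4, Sec. 2.2.2] defines $u^{\ell+1}$ by solving (2.3) with $\mathcal P$ replaced by its linearization at $u^\ell$. These linear problems are feasible, because $A\ne0$ and trigonometric polynomials interpolate arbitrary second-order jets.

A *query* at $(\mathbf x,u,\mathbf p)\in\mathbb T^d\times\mathbb R\times\mathbb R^d$ returns the exact values and all derivatives of $A,\mathbf b,a,f$ at $\mathbf x$, and of $\tau$ at $(\mathbf x,u,\mathbf p)$. An *algorithm* is a measurable, possibly randomized rule that chooses queries adaptively and outputs a function $\hat u\in L^2$. Computation between queries is free.

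The model includes kernel solvers with learned kernels or adaptive points, neural solvers trained by automatic differentiation, and Monte Carlo methods. One collocation point may account for many queries, since a solver can evaluate $\tau(\mathbf x_i,\cdot,\cdot)$ at many arguments.

## 3. Error Analyses

### 3.1. The Exact Minimizer

We first make the dependence on the dimension explicit for (2.3). Condition (A4) is not used.

**Theorem 3.1.** *Suppose (A1)–(A3) hold and the points $\mathbf x_i$ are independent and uniform. Let $\mathcal F$ be the set of feasible points of (2.3) with $\|u\|_{\mathcal U}\le R$. Then $\mathcal F$ contains every minimizer, and*

$$
\mathbb E\sup_{u\in\mathcal F}\|u-u^\star\|_{H^2}\le34\,\kappa\Lambda R\,M^{-1/4}.
$$

*Proof.* The first claim holds because $u^\star$ is feasible. For the second we use the main theorem of [13]. It states that if real functions $\psi_i$ and vector functions $\phi_i$ on a countable set satisfy $|\psi_i(u)-\psi_i(u')|\le|\phi_i(u)-\phi_i(u')|$, then

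$$
\mathbb E\sup_u\sum_i\epsilon_i\psi_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_{i,\nu}\epsilon_{i\nu}\phi_i(u)_\nu,
$$

where the $\epsilon$'s are independent uniform signs. By continuity, it applies to the separable ball $\|u\|_{\mathcal U}\le R$.

Put $F_u=\mathcal P(u)-f$. On that ball, (A1) and (2.2) give $|F_u|\le20\Lambda R$ and

$$
|F_u^2-F_{u'}^2|\le80\Lambda^2R\,|\mathcal J(u-u')|.
$$

Symmetrization, the inequality above, and Cauchy–Schwarz with (2.2) yield

$$
\mathbb E\sup_u\Big(\|F_u\|^2-\frac1M\sum_iF_u(\mathbf x_i)^2\Big)\le\frac{2\sqrt2}M\cdot80\Lambda^2R\cdot5R\sqrt M\le\frac{(34\Lambda R)^2}{\sqrt M}.
$$

The empirical term vanishes on $\mathcal F$. Now apply (A2) and Jensen's inequality. ∎

### 3.2. The Case $\rho\le1$

Let $k_{\mathbf x}\in\mathcal U$ represent the functional $u\mapsto\mathcal Lu(\mathbf x)$. It is obtained by applying $\mathcal L$ to one argument of $K$. For independent uniform points $\mathbf x_i$, set

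$$
u_1=0,\qquad u_{i+1}=u_i-\eta\,\big(\mathcal P(u_i)-f\big)(\mathbf x_i)\,k_{\mathbf x_i},\qquad\eta=\frac1{50\Lambda^2}.
$$

Computing $\bar u=M^{-1}\sum_{i\le M}u_i$ takes at most $M$ queries and a number of operations polynomial in $M$ and $d$.

**Theorem 3.2.** *If Assumption 2.1 holds with $\rho\le1$, then*

$$
\big(\mathbb E\|\bar u-u^\star\|_{H^2}^2\big)^{1/2}\le10\,\kappa\Lambda R\,M^{-1/2}.
$$

*Proof.* Put $F_i=\mathcal P(u_i)-f$ and $r_i=\mathcal L(u_i-u^\star)$. By (A4), $\|F_i-r_i\|\le\|r_i\|$, that is, $2\langle F_i,r_i\rangle\ge\|F_i\|^2$. Also $\|k_{\mathbf x}\|_{\mathcal U}\le5\Lambda$. Averaging over $\mathbf x_i$ gives

$$
\begin{aligned}
\mathbb E_{\mathbf x_i}\|u_{i+1}-u^\star\|_{\mathcal U}^2&\le\|u_i-u^\star\|_{\mathcal U}^2-2\eta\langle F_i,r_i\rangle+25\Lambda^2\eta^2\|F_i\|^2\\
&\le\|u_i-u^\star\|_{\mathcal U}^2-\tfrac\eta2\|F_i\|^2.
\end{aligned}
$$

Thus $\sum_i\mathbb E\|F_i\|^2\le100\Lambda^2R^2$. The claim follows from (A2) and convexity. ∎

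## 4. The Lower Bound for $\rho>1$

**Theorem 4.1.** *For every $\rho>1$ there are $\kappa,c,d_0>0$, depending only on $\rho$, such that for each $d\ge d_0$ there is a probability distribution on $\mathfrak C_d(\rho,\kappa,d^C,3\sqrt d)$ with the following properties.*

1. *The solution $u^\star$ is a trigonometric polynomial of degree one, and $\|u^\star\|=1$.*
2. *The data $A,a,f$ are deterministic. The matrix $A\succeq I$ is constant and diagonal, $a$ is constant, and $f$ is a multiple of the sine of one coordinate. The partial derivatives of $\mathbf b$ and $\tau$ of each order $k\ge0$ are bounded by $C_{k,\rho}\,d^{C+k}$.*
3. *For any algorithm making at most $e^{cd}$ queries, with probability at least $1-e^{-cd}$, no query lies in the support of $\tau$ and*
$$
\|\hat u-u^\star\|\ge0.99.
$$

The solution will be a sum of sines and cosines with random signs. The nonlinearity will vanish at almost any query chosen without knowledge of those signs. Hiding the support of $\tau$ is easy; the difficulty is to retain (A2). We do so with a linear operator for which $\mathcal L^{-1}f$ already points toward $u^\star$, although the coefficients of $\mathcal L$ reveal almost nothing about it.

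### 4.1. An Abstract Framework for Stable Feedback

Let $n=\lfloor d/2\rfloor-1$ and $m=d-2-n$, and write

$$
\mathbf x=(\mathbf z,\mathbf y,s,t)\in\mathbb T^n\times\mathbb T^m\times\mathbb T\times\mathbb T.
$$

Let $\phi_{2i-1}=\sqrt2\cos y_i$ and $\phi_{2i}=\sqrt2\sin y_i$, and let $E_y$ be their span. For $\sigma\in\{\pm1\}^{2m}$ and $\alpha,\beta\in(0,1/20]$, define

$$
X=\frac1{\sqrt{2m}}\sum_{j=1}^{2m}\sigma_j\phi_j,\qquad Y=\sqrt2\sin s,\qquad X_\pm=X\pm\alpha Y.
$$

Then $X,Y$ are orthonormal, $|\partial_{y_i}X|\le\sqrt{2/m}$, and $|\nabla_{\mathbf y}X|\le\sqrt2$.

Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, vanishes on $[1-3\beta,\infty)$, and satisfies $|\psi'|\le1+4\beta$. This is possible because $(1-3\beta)(1+4\beta)>1$. With $\mathbf q$ denoting the $\mathbf y$-components of $\mathbf p$, set

$$
f=\alpha Y,\qquad\tau(\mathbf x,u,\mathbf p)=-X_-\;\psi\big((\nabla_{\mathbf y}X-\mathbf q)\cdot\nabla_{\mathbf y}X\big)\;\psi(\beta|\mathbf q|-1). \tag{4.1}
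$$

The function $\tau$ is smooth, since the last factor is constant near $\mathbf q=0$.

**Proposition 4.2.** *There is an absolute constant $C_0\ge1$ for which the following holds. Let $\beta=\alpha^2/(18C_0)$, and let $d$ be sufficiently large in terms of $\alpha$. Suppose that:*

- **(B1)** *$\mathcal L:H^2\to L^2$ is an isomorphism, and $\|v\|_{H^2}\le\beta^{-1}\|\mathcal Lv\|$.*
- **(B2)** *$\mathcal LX=X$.*
- **(B3)** *For every $v\in H^2$, with $r=\mathcal Lv$, there is $w\in E_y$ such that*
$$
\|w\|\le2\|r\|,\qquad\|\nabla_{\mathbf y}(v-w)\|\le\tfrac2d\|r\|,\qquad|\langle w,X\rangle-\langle r,X_+\rangle|\le2\beta\|r\|.
$$

*Then (1.1) with the data (4.1) has the solution $u^\star=X$. It satisfies (A2) with $\kappa=18/(\alpha^2\beta)$ and (A4) with $\rho=1+2\alpha^2$.*

*Proof.* Both cutoffs in (4.1) equal one when $\mathbf q=\nabla_{\mathbf y}X$. Hence $\mathcal P(X)=X-X_-=f$.

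*Step 1: a pointwise bound on the nonlinearity.* In this step $\alpha,\beta\in(0,1/20]$ are arbitrary and $d\ge\beta^{-2}$. Given $u,u'\in H^2$, put

$$
v=u-u',\qquad r=\mathcal Lv,\qquad\delta=\mathcal N(u)-\mathcal N(u').
$$

Take $w$ from (B3) and write $w=\sum_iw_i(y_i)$, with each $w_i$ in the span of $\cos y_i,\sin y_i$. Then $|w_i'|\le\sqrt2\|w_i\|$, so $|\nabla_{\mathbf y}w|\le\sqrt2\|w\|$. With $\Gamma=\nabla_{\mathbf y}X\cdot\nabla_{\mathbf y}w-\langle w,X\rangle$, we obtain

$$
\begin{aligned}
|\delta|&\le(1+4\beta)|X_-|\big(|\nabla_{\mathbf y}X\cdot\nabla_{\mathbf y}v|+\beta|\nabla_{\mathbf y}v|\big)\\
&\le(1+4\beta)|X_-|\big(|\langle w,X\rangle|+\sqrt2\beta\|w\|+|\Gamma|+2|\nabla_{\mathbf y}(v-w)|\big).
\end{aligned}
$$

A sum of independent centered variables bounded by numbers $a_i$ has $L^4$ norm at most $C(\sum a_i^2)^{1/2}$. Since $-\Delta w=w$, the function $\Gamma$ is such a sum in the variables $y_i$, with $a_i=4\|w_i\|/\sqrt m$. Thus $\|\Gamma\|_{L^4}\le C\|w\|/\sqrt m$. Likewise $\|X_-\|_{L^4}\le C$, while $\|X_-\|_{L^\infty}\le C\sqrt d$. By (B3),

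$$
\|X_-\Gamma\|+\|X_-\nabla_{\mathbf y}(v-w)\|\le Cd^{-1/2}\|r\|\le C\beta\|r\|.
$$

Using the last inequality of (B3) as well, we arrive at

$$
|\delta|\le|\langle r,X_+\rangle|\,|X_-|+\mathcal E,\qquad\|\mathcal E\|\le C_0\beta\|r\|, \tag{4.2}
$$

for a function $\mathcal E\ge0$ and an absolute constant $C_0\ge1$. This defines $C_0$.

From now on $\beta=\alpha^2/(18C_0)$. Since $\|X_\pm\|^2=1+\alpha^2$, (4.2) gives $\|\delta\|\le(1+2\alpha^2)\|r\|$. This is (A4).

*Step 2: the feedback has gain below one.* As a function of $\mathbf y$, $X$ has the distribution of $\sqrt{2/m}\sum_i\cos y_i$, whatever $\sigma$ is. By the central limit theorem, the set $\{|X|\le\sqrt2\alpha\}$ has measure at most $1/4$ for large $d$. The functions $X$ and $Y$ are independent and $Y^2\le2$, so

$$
\int|X_+X_-|=1-\alpha^2+2\int\max\{\alpha^2Y^2-X^2,0\}\le1-\frac{\alpha^2}2. \tag{4.3}
$$

*Step 3: stability.* For $\theta\in[0,1]$ let $\mathcal P_\theta=\mathcal L+\theta\mathcal N$. Put

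$$
F=\mathcal P_\theta(u)-\mathcal P_\theta(u')=r+\theta\delta,\qquad\chi=|\langle r,X_+\rangle|.
$$

Pairing with $X_+$ and using (4.2) and (4.3) gives

$$
\chi\le2\|F\|+(1-\alpha^2/2)\chi+2C_0\beta\|r\|.
$$

Hence $\chi\le4\alpha^{-2}(\|F\|+C_0\beta\|r\|)$. A second use of (4.2) yields

$$
\|r\|\le\|F\|+2\chi+C_0\beta\|r\|\le9\alpha^{-2}\|F\|+\tfrac12\|r\|.
$$

Therefore

$$
\|\mathcal L(u-u')\|\le18\alpha^{-2}\|\mathcal P_\theta(u)-\mathcal P_\theta(u')\|. \tag{4.4}
$$

For $\theta=1$, this and (B1) give the estimate in (A2).

*Step 4: surjectivity.* The map $\mathcal P_0=\mathcal L$ is onto. Suppose $\mathcal P_\theta$ is onto and $|\theta'-\theta|<\alpha^2/36$. By (4.4) and (A4), for each $\tilde f\in L^2$ the map

$$
u\mapsto\mathcal P_\theta^{-1}\big(\tilde f-(\theta'-\theta)\mathcal N(u)\big)
$$

is a contraction in the complete norm $\|\mathcal Lu\|$. Its fixed point solves $\mathcal P_{\theta'}(u)=\tilde f$. Finitely many steps reach $\theta=1$. ∎

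### 4.2. The Case of a Helmholtz Operator with Drift

We now construct an operator satisfying (B1)–(B3). Partition $\mathbb T^n$ into the *cells* $\pi\xi+[-\pi/2,\pi/2)^n$, where $\xi\in\{0,1\}^n$. Choose $\varphi\in C^\infty(\mathbb T;[0,1])$ with compact support in $(-\pi/2,\pi/2)$, equal to one for $|z|\le\frac\pi2(1-\frac1{2n})$, and with $|\varphi^{(k)}|\le C_kn^k$. For $B\in\mathbb R^{\{0,1\}^n}$, put

$$
\mathcal IB(\mathbf z)=\sum_\xi B(\xi)\prod_{i=1}^n\varphi(z_i-\pi\xi_i).
$$

Near any point of the cell $\xi$, this function depends only on $B(\xi)$.

Let $P_\lambda$ be the orthogonal projection onto the eigenspace of $-\Delta_{\mathbf z}$ with eigenvalue $\lambda$. Let $B_1,\dots,B_{2m}$ be independent standard Gaussian vectors in $\mathbb R^{\{0,1\}^n}$. Lemma A.1 provides an integer $0\le\lambda\le Cn^3$ and an orthogonal matrix $W$, both deterministic, such that

$$
\mu:=\mathbb E\|P_\lambda\mathcal IB_1\|^2\ge\frac1{Cn^3},\qquad P_\lambda\mathcal IW=P_\lambda\mathcal I,\qquad|W_{\xi\xi'}|\le\sqrt2\,2^{-n/2}. \tag{4.5}
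$$

Thus $B$ and $WB$ have tiny entrywise correlations, yet they are identical when seen through this eigenspace. Define

$$
B_j'=\sigma_jWB_j,\qquad g_j=\frac{\mathcal IB_j}{\sqrt\mu},\qquad h_j=\frac{\mathcal IB_j'}{\sqrt\mu},\qquad g=\frac1{\sqrt{2m}}\sum_jg_j.
$$

By (4.5), $P_\lambda h_j=\sigma_jP_\lambda g_j$.

Let $G$ be the Gram matrix of the functions $P_\lambda g_j$. Let $\mathcal G$ be the event that $\|G-I\|\le1/d$ and all entries of all $B_j,B_j'$ have modulus at most $d$. Lemma A.1 also gives $\mathbb P(\mathcal G)\ge1/2$ for large $d$.

With $\omega=2\lambda+\frac12$, define

$$
\begin{aligned}
\mathcal H&=-\Delta_{\mathbf z}-\omega(\Delta_{\mathbf y}+\partial_s^2)-(\lambda+\tfrac12)\partial_t^2-\omega,\\
\mathcal V&=\frac{2\alpha}\beta\,g(\mathbf z)\sin t\cos s\;\partial_s+\frac{\beta(\lambda+2)}{\sqrt2}\sum_jh_j(\mathbf z)\phi_j(\mathbf y)\cos t\;\partial_t,\\
\mathcal L&=\tfrac12(1-\Delta)+D\mathcal H-\mathcal V.
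\end{aligned} \tag{4.6}
$$

**Proposition 4.3.** *There is an absolute constant $C_1$ such that, for $D=d^{C_1}$ and $d\ge\beta^{-2}$, the operator (4.6) satisfies (B1)–(B3) on the event $\mathcal G$.*

*Proof.* Condition (B2) follows from $\mathcal HX=\mathcal VX=0$ and $-\Delta X=X$.

*Step 1: the kernel of $\mathcal H$.* At the frequency $\mathbf k=(\mathbf k_z,\mathbf k_y,k_s,k_t)$, the symbol of $\mathcal H$ is

$$
\mathfrak h(\mathbf k)=|\mathbf k_z|^2+\omega(|\mathbf k_y|^2+k_s^2-1)+(\lambda+\tfrac12)k_t^2\in\tfrac12\mathbb Z.
$$

If $|\mathbf k_y|^2+k_s^2\ge1$, it vanishes exactly when this sum is one, $\mathbf k_z=0$ and $k_t=0$. Suppose instead that $\mathbf k_y=0$ and $k_s=0$. The symbol is then positive for $|k_t|\ge2$, and it is not an integer for $k_t=0$. For $|k_t|=1$ it equals $|\mathbf k_z|^2-\lambda$. Hence $E:=\ker\mathcal H=E_s\oplus E_t\oplus E_y$, where

$$
E_s=\operatorname{span}\{\cos s,\sin s\},\qquad E_t=\operatorname{ran}P_\lambda\otimes\operatorname{span}\{\cos t,\sin t\}.
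$$

Let $\Pi$ and $\Pi_y$ be the orthogonal projections onto $E$ and $E_y$.

Put $\mathcal R=2(1-\Delta)^{-1}$. It acts as the identity on $E_s\oplus E_y$ and as $2/(\lambda+2)$ on $E_t$, and $\|\nabla\mathcal R\|\le1$. Let $S$ be the Fourier multiplier that vanishes on $E$ and inverts $\mathcal H\mathcal R$ on $E^\perp$. We have $|\mathbf k|^2\le2(\mathfrak h+\omega)$, and nonzero values of $\mathfrak h$ have modulus at least $1/2$. It follows that $\|S\|\le2+2\omega$.

*Step 2: the drift on the kernel.* Let $\zeta_j=\sqrt2\sin t\,P_\lambda g_j$ and $\zeta=(2m)^{-1/2}\sum_j\zeta_j$. The functions $\zeta_j\in E_t$ have Gram matrix $G$. We claim that $Z:=\Pi\mathcal V\mathcal R$ satisfies

$$
Z\Pi=V_1+V_2,\qquad V_1r=\frac\alpha\beta\langle r,Y\rangle\zeta,\qquad V_2r=\beta\sum_j\sigma_j\langle r,\zeta_j\rangle\phi_j. \tag{4.7}
$$

Indeed, $\mathcal V$ annihilates $E_y$. For $e\in\operatorname{ran}P_\lambda$, direct calculation gives

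$$
\mathcal V\mathcal RY=\frac\alpha\beta\sqrt2\,g\sin t\,(1+\cos2s),\qquad\mathcal V\mathcal R(\sqrt2\,e\sin t)=\beta\sum_jh_je\,\phi_j\,(1+\cos2t).
$$

For the inputs $\sqrt2\cos s$ and $\sqrt2\,e\cos t$, the last factors become $-\sin2s$ and $-\sin2t$. The projection $\Pi$ removes all terms of frequency two in $s$ or $t$. It maps $\sqrt2\,g\sin t$ to $\zeta$, and $h_je\,\phi_j$ to $\langle h_j,e\rangle\phi_j=\sigma_j\langle P_\lambda g_j,e\rangle\phi_j$. This proves (4.7).

The maps $V_1$ and $V_2$ send $E_s$ into $E_t$ and $E_t$ into $E_y$, respectively. Thus $(V_1+V_2)^2=V_2V_1$ and $(V_1+V_2)^3=0$. Since $Z=\Pi Z$, we get $Z^4=(Z\Pi)^3Z=0$. Consequently,

$$
(I-Z)^{-1}=I+Z+Z^2+Z^3,\qquad(I-Z)^{-1}\Pi=\Pi+V_1+V_2+V_2V_1.
$$

On $\mathcal G$, the bound $\|G-I\|\le1/d$ gives

$$
\|V_1\|\le\frac{2\alpha}\beta,\qquad\|V_2\|\le2\beta,\qquad\|V_2V_1r-\alpha\langle r,Y\rangle X\|\le\frac{\|r\|}d. \tag{4.8}
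$$

*Step 3: inversion.* Put $T=I-\mathcal V\mathcal R$, so that $\mathcal L\mathcal R=D\mathcal H\mathcal R+T$. The operator $\Pi+S/D$ is an isomorphism of $L^2$, with inverse $\Pi+D\mathcal H\mathcal R$. Moreover,

$$
(\Pi+S/D)\,\mathcal L\mathcal R=I-Z+ST/D.
$$

On $\mathcal G$ the coefficients of $\mathcal V$ are bounded by $d^C$, because $1/\beta\le d$ and $\lambda,1/\mu\le Cn^3$. Hence $S$, $T$ and $(I-Z)^{-1}$ have norms at most $d^C$, independently of $D$. For a sufficiently large absolute $C_1$, a Neumann series shows that $\mathcal L\mathcal R$ is invertible, with

$$
\begin{aligned}
(\mathcal L\mathcal R)^{-1}&=(I-Z+ST/D)^{-1}(\Pi+S/D)\\
&=\Pi+V_1+V_2+V_2V_1+\mathcal O,\qquad\|\mathcal O\|\le1/d.
\end{aligned} \tag{4.9}
$$

If $r=\mathcal Lv$, then $v=\mathcal R(\mathcal L\mathcal R)^{-1}r$. By (4.8) and (4.9),

$$
\|v\|_{H^2}\le2\big(1+2\alpha/\beta+2\beta+4\alpha+1/d\big)\|r\|\le\beta^{-1}\|r\|.
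$$

This is (B1). For (B3), take

$$
w=\Pi_yr+V_2r+\alpha\langle r,Y\rangle X.
$$

The first and third inequalities of (B3) follow from $\|V_2\|\le2\beta$. The operator $\nabla_{\mathbf y}\mathcal R$ has norm at most one, annihilates $E_s\oplus E_t$, and equals $\nabla_{\mathbf y}$ on $E_y$. So (4.8) and (4.9) give the second inequality. ∎

### 4.3. Bounding the Information in the Queries

*Proof of Theorem 4.1.* Choose $\alpha\in(0,1/20]$ with $1+2\alpha^2\le\rho$, and put $\beta=\alpha^2/(18C_0)$. Draw $\sigma$ uniformly and independently of the $B_j$. The distribution in the theorem is the law of (4.1) and (4.6), conditioned on $\mathcal G$.

Propositions 4.2 and 4.3 give (A2), (A4) and $u^\star=X$. Condition (A3) follows from (2.1). Condition (A1) and property 2 follow from the explicit formulas, the bounds on $\varphi$, and the fact that $\tau$ vanishes for $|\mathbf q|\ge2/\beta$.

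It remains to prove property 3. Fix an algorithm with at most $Q\le2^{n/8}$ queries. By conditioning on its random seed, we may assume it is deterministic. We extend it arbitrarily, within the same query budget, to answers that do not come from the class.

Say that a run *succeeds* if it queries the support of the function $\tau$ determined by $\sigma$, or if its output satisfies $\|\hat u-X\|<0.99$. Conditioning on $\mathcal G$ at most doubles the probability of success, so we work without conditioning. Consider three experiments.

- **I.** All queries are answered truthfully.
- **II.** All values and derivatives of $\tau$ are reported as zero. The other answers are truthful.
- **III.** As in II, but the $B_j'$ are replaced by fresh independent standard Gaussian vectors.

Experiments I and II coincide until the first query in the support of $\tau$. Their success probabilities are therefore equal.

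In II and III, a query is answered by reading $(B_j(\xi),B_j'(\xi))_{j\le2m}$ for a single cell $\xi$. Apply Lemma B.1 for each fixed $\sigma$. The two success probabilities differ by at most $(6m\,2^{-n/4})^{1/2}$.

In III, the queries and the output are independent of $\sigma$. Fix a query with components $\mathbf y$ and $\mathbf q$. By (4.1), it lies outside the support of $\tau$ if $|\mathbf q|\ge2/\beta$, or if

$$
|\nabla_{\mathbf y}X(\mathbf y)|^2\ge1-\beta\quad\text{and}\quad\mathbf q\cdot\nabla_{\mathbf y}X(\mathbf y)\le\beta.
$$

As functions of $\sigma$, the variables $\partial_{y_i}X(\mathbf y)$ are independent and centered, have variance $1/m$, and are bounded by $\sqrt{2/m}$. For $|\mathbf q|<2/\beta$, Hoeffding's inequality gives

$$
\mathbb P\big(|\nabla_{\mathbf y}X|^2<1-\beta\big)\le e^{-\beta^2m/2},\qquad\mathbb P\big(\mathbf q\cdot\nabla_{\mathbf y}X>\beta\big)\le e^{-\beta^4m/16}.
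$$

Now fix the output. If $\hat u=0$, the error is one. Otherwise $\|\hat u-X\|^2\ge1-\langle X,\hat u/\|\hat u\|\rangle^2$. An error below $0.99$ thus forces $|\langle X,\hat u/\|\hat u\|\rangle|>0.1$. By Bessel's and Hoeffding's inequalities, this has probability at most $2e^{-m/100}$.

The probability of success under the conditioned law is therefore at most

$$
2\Big((6m\,2^{-n/4})^{1/2}+2Qe^{-\beta^4m/16}+2e^{-m/100}\Big).
$$

Take $c=\beta^4/100$. Since $n,m\ge d/2-2$, for large $d$ and $Q\le e^{cd}$ we have $Q\le2^{n/8}$, and the last expression is at most $e^{-cd}$. ∎

### 4.4. Consequences for Kernel Collocation

**Corollary 4.4.** *Fix $\rho>1$ and draw the equation from Theorem 4.1, with its constants $\kappa$ and $\Lambda=d^C$. Let $R\ge3\sqrt d$ grow at most polynomially in $d$. Independently draw $M=\lceil(\kappa\Lambda Rd)^4\rceil$ uniform collocation points. Then the following hold for large $d$.*

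1. *Any choice of minimizer of (2.3) satisfies $\mathbb E\|u^\dagger-u^\star\|_{H^2}\le34/d$.*
2. *An algorithm with at most $e^{cd}$ queries finds a feasible point of (2.3) of norm at most $R$ with probability at most $35/d+e^{-cd}$.*
3. *With probability at least $1-e^{-cd}$, the linearize-then-optimize iteration started at $u^0=0$ has $u^\ell=u^1$ for all $\ell\ge1$. Moreover, $u^1$ is a feasible strict local minimizer of (2.3), and $\|u^1-u^\star\|\ge0.99$.*

*Proof.* Part 1 is Theorem 3.1. By the same theorem and Markov's inequality, with probability at least $1-35/d$ all feasible points of norm at most $R$ have error below $0.99$. Theorem 4.1 then gives part 2.

For part 3, consider the algorithm that computes $u^1$, queries the points $(\mathbf x_i,u^1(\mathbf x_i),\nabla u^1(\mathbf x_i))$, and outputs $u^1$. It makes $2M\le e^{cd}$ queries. With probability at least $1-e^{-cd}$, its error is at least $0.99$ and $\tau$ vanishes near all its queries.

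On this event, $u^1$ is the unique minimum-norm solution of the linear constraints $\mathcal Lu(\mathbf x_i)=f(\mathbf x_i)$. By (2.2), these coincide with the constraints of (2.3) in a $\mathcal U$-neighborhood of $u^1$. Thus $u^1$ is a feasible strict local minimizer and a fixed point of the iteration. ∎

## 5. Conclusions

For the periodic semilinear equations studied here, stability and regularity control the number of collocation points for every $\rho$. They guarantee a polynomial number of evaluations exactly when $\rho\le1$. Above that value, the lower bound already holds for solutions of degree one, so assuming more smoothness of the solution does not help. Rapid convergence of the iteration to zero collocation residual also fails to certify accuracy. By Theorem 3.1, the RKHS norm of the computed function is the additional quantity to check.

The lower bound has three limitations. It concerns algorithms that evaluate the data pointwise, and does not address methods that exploit a symbolic description. The condition number $\kappa\Lambda$ grows polynomially with $d$, and our $\kappa$ grows as $\rho$ decreases to one. Finally, the linear part is indefinite. We do not know whether a similar gap occurs when $\kappa\Lambda$ stays bounded, or for equations that satisfy both (A1)–(A3) with polynomial constants and a comparison principle.

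## References

[1] S. Aaronson and A. Ambainis, *Forrelation: A problem that optimally separates quantum from classical computing*, SIAM J. Comput., 47 (2018).

[2] M. Bacchetta, T. Ehring, and B. Haasdonk, *On symmetric kernel collocation for nonlinear PDEs*, arXiv:2607.06276.

[3] A. S. Bandeira, A. Maillard, R. Nickl, and S. Wang, *On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions*, arXiv:2209.02001.

[4] P. Batlle, Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart, *Error analysis of kernel/GP methods for nonlinear and parametric PDEs*, J. Comput. Phys., 520 (2025), 113488. Section numbers refer to arXiv:2305.04962.

[5] M. V. Berry and S. Klein, *Integer, fractional and fractal Talbot effects*, J. Modern Opt., 43 (1996).

[6] S. Campanato, *On the condition of nearness between operators*, Ann. Mat. Pura Appl., 167 (1994).

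[7] Y. Chen, B. Hosseini, H. Owhadi, and A. M. Stuart, *Solving and learning nonlinear PDEs with Gaussian processes*, J. Comput. Phys., 447 (2021), 110668.

[8] M. Feischl, B. Gräßle, and F. Zehetgruber, *Computational math with neural networks is hard*, arXiv:2505.17751.

[9] A. W. Harrow, A. Hassidim, and S. Lloyd, *Quantum algorithm for linear systems of equations*, Phys. Rev. Lett., 103 (2009), 150502.

[10] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen, and P. von Wurstemberger, *Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations*, Proc. R. Soc. A, 476 (2020).

[11] S. M. Kakade, A. T. Kalai, V. Kanade, and O. Shamir, *Efficient learning of generalized linear and single index models with isotonic regression*, NeurIPS, 2011.

[12] D. Kane, S. Liu, S. Lovett, and G. Mahajan, *Computational-statistical gap in reinforcement learning*, COLT, 2022.

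[13] A. Maurer, *A vector-contraction inequality for Rademacher complexities*, ALT, 2016; arXiv:1605.00251.

[14] E. Novak and H. Woźniakowski, *Approximation of infinitely differentiable multivariate functions is intractable*, J. Complexity, 25 (2009).

[15] G. Weisz, P. Amortila, and C. Szepesvári, *Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions*, ALT, 2021.

[16] *Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality*, arXiv:2612.44687.

## Appendix A. Correlated Fields on the Torus

We use the notation of Section 4.2.

**Lemma A.1.** *There are an integer $0\le\lambda\le Cn^3$ and a real orthogonal matrix $W$ satisfying (4.5). For these choices, $\mathbb P(\mathcal G)\to1$ as $d\to\infty$.*

*Proof.* *The eigenvalue.* The bumps in $\mathcal IB$ have disjoint supports, and $(1-\frac1{2n})^n\ge\frac12$. Hence

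$$
2^{-n-1}|B|^2\le\|\mathcal IB\|^2\le2^{-n}|B|^2,\qquad\|\nabla\mathcal IB\|^2\le C_2n^32^{-n}|B|^2,
$$

with $C_2$ absolute. The numbers $\mu_\ell=\mathbb E\|P_\ell\mathcal IB_1\|^2$, for $\ell=0,1,\dots$, therefore satisfy $\sum\mu_\ell\ge1/2$ and $\sum\ell\mu_\ell\le C_2n^3$. The indices $\ell\le4C_2n^3$ carry mass at least $1/4$. One of them, which we call $\lambda$, has $\mu_\lambda\ge1/(Cn^3)$.

*The matrix.* Let $F_j$ be the permutation matrix that flips the $j$th bit of $\xi$. Define

$$
U=\prod_{j=1}^n\Big(\frac{1+\mathrm i}2I+\frac{1-\mathrm i}2F_j\Big),\qquad W=\operatorname{Re}\big((1+\mathrm i)\,\mathrm i^{-\lambda}U\big),
$$

where the real part is taken entrywise. Every entry of $U$ has modulus $2^{-n/2}$, which gives the bound on the entries of $W$.

The $F_j$ are commuting real symmetric involutions. In a common real orthonormal eigenbasis, the eigenvalues of $U$ are powers of $\mathrm i$. Since $\operatorname{Re}((1+\mathrm i)\mathrm i^\ell)=\pm1$ for every integer $\ell$, the matrix $W$ is orthogonal.

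Under $\mathcal I$, the flip $F_j$ becomes translation by $\pi$ in $z_j$. The $j$th factor of $U$ thus multiplies the Fourier coefficient at $\mathbf k\in\mathbb Z^n$ by $1$ if $k_j$ is even and by $\mathrm i$ if $k_j$ is odd. In both cases the multiplier is $\mathrm i^{k_j^2}$. It follows that $P_\lambda\mathcal IU=\mathrm i^\lambda P_\lambda\mathcal I$. Since $P_\lambda\mathcal I$ is a real operator, $P_\lambda\mathcal IW=P_\lambda\mathcal I$.

*The event $\mathcal G$.* We have $G_{ij}=B_i^{\mathsf T}\Sigma B_j$, where $\Sigma=\mu^{-1}\mathcal I^*P_\lambda\mathcal I$ is positive semidefinite, has trace one, and has norm at most $2^{-n}/\mu$. Therefore

$$
\mathbb E|G-I|^2\le2(2m)^2\operatorname{tr}\Sigma^2\le Cd^52^{-n}.
$$

By Markov's inequality, $\mathbb P(\|G-I\|>1/d)\to0$. The $4m2^n$ entries of the vectors $B_j,B_j'$ are each standard Gaussian. The probability that one exceeds $d$ in modulus is at most $8m2^ne^{-d^2/2}$, which also tends to zero. ∎

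## Appendix B. Adaptive Sampling of Weakly Correlated Gaussians

**Lemma B.1** (cf. [1]). *Fix $\sigma$. A deterministic adaptive procedure reads $(B_j(\xi),B_j'(\xi))_{j\le2m}$ at no more than $Q\le2^{n/8}$ indices $\xi$. Compare the model $B_j'=\sigma_jWB_j$ with the model in which all entries are independent standard Gaussians. For large $n$, the two laws of the observations have total variation distance at most $(6m\,2^{-n/4})^{1/2}$.*

*Proof.* We may assume that exactly $Q$ distinct indices are read. Let $\mathbf v\in\mathbb R^L$, with $L=4mQ$, list the observations. The ordered list of indices is a function of $\mathbf v$. On the set where this list takes a given value, the density of $\mathbf v$ in either model is the marginal density of the entries at those indices.

In the independent model, $\mathbf v$ is therefore standard Gaussian. In the correlated model, its density at $\mathbf v$ is that of $N(0,I+\Xi)$, where $\Xi=\Xi(\mathbf v)$ depends on the list. Both $B_j$ and $B_j'$ have identity covariance, and different $j$ are independent. After reordering, $\Xi$ is block diagonal, with blocks

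$$
\sigma_j\begin{pmatrix}0&W_0^{\mathsf T}\\W_0&0\end{pmatrix},
$$

where $W_0$ is a $Q\times Q$ submatrix of $W$. By (4.5), $\|\Xi\|\le\varepsilon:=\sqrt2\,Q\,2^{-n/2}$, which is at most $1/2$ for large $n$.

The relative entropy of the independent law with respect to the correlated law is

$$
\frac12\mathbb E\Big[\log\det(I+\Xi)+\mathbf v^{\mathsf T}\big((I+\Xi)^{-1}-I\big)\mathbf v\Big]\le\frac12\big(L\varepsilon+2\varepsilon\,\mathbb E|\mathbf v|^2\big)\le2L\varepsilon.
$$

By Pinsker's inequality, the total variation distance is at most $\sqrt{L\varepsilon}\le(6m\,2^{-n/4})^{1/2}$. ∎
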